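# A SHORT PROOF OF THE MEAN SQUARE EXPANSION FOR HISTOGRAM ESTIMATORS OF RADON–NIKODYM DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Oliveira's expansion of the pointwise mean square error of the histogram that estimates the derivative of one mean measure with respect to another. The assumptions are his, slightly weakened: independent sampling, smooth densities, a diagonal decomposition of the second moment measures, and fourth moment conditions on the measures and on the estimator. One elementary inequality replaces the whole analysis of the random quotient. Four conventions implicit in the original statement, among them that the cell diameter is of the order of the bandwidth, are made explicit and shown to be needed.

*AMS Subject Classification:* 62G05, 62G20.
*Keywords:* Random measure; Histogram; Ratio estimator; Mean square error.

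## 1 – Introduction

Densities, regression functions and thinning probabilities of point processes can all be written as $\frac{d\mu}{d\nu}$, where $\nu$ and $\mu$ are the means of two random measures. Histograms for this general problem were studied by Jacob, Oliveira [8, 9], and the quadratic error of kernel estimators by Bensaïd, Jacob [2]. For independent samples, under smoothness and moment conditions recalled below, Oliveira [11, Theorem 3.3] expanded the mean square error of the histogram. The purpose of this note is to simplify the proof of that theorem.

The difficulty is that the estimator is a quotient whose denominator may be small or zero. In [11] its error is written as a sum of five terms, following Bosq, Cheze [3]. Three of these are expanded separately. The other two are split over three events by means of two thresholds, and then controlled through a deviation bound for quotients due to Jacob, Niéré [7]. We know of no later proof. Here we linearize before squaring. An inequality between real numbers, Lemma 2.2, bounds the linearization error by a product of two small factors, and the Cauchy–Schwarz inequality does the rest. The five-term identity, the second threshold and all deviation probabilities disappear, and the bandwidth condition becomes weaker. No result from the references is used.

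The ingredients have a history. The linear term is the classical one for ratio estimators, see David, Sukhatme [5]. The identity (6) behind Lemma 2.2 is also standard, for instance in importance sampling with bounded integrands (Agapiou et al. [1]). The closest inequality we know is Lemma 2 of Doukhan, Lang [6], who develop ideas of Collomb [4]. They treat weighted averages, bound the quotient by the largest of the averaged variables, and reach exact constants through a central limit theorem and uniform integrability. Another route is to split according to whether the denominator exceeds half its mean, as Jeunen, Gupta [10] do for bounded variables. We keep the truncation level of [11] and insert it directly into (6), which makes these further steps unnecessary.

The formula printed in [11] has to be read with four conventions. We list them after the proof, and show by examples that it is false without any one of them.

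## 2 – Auxiliary results

Let $\xi$ and $\eta$ be random measures on $\mathbb R^p$ with means $\nu$ and $\mu$, where $\mu\ll\nu\ll\lambda$ and $\lambda$ is Lebesgue measure. The densities $f=\frac{d\nu}{d\lambda}$ and $g=\frac{d\mu}{d\lambda}$ are assumed continuously differentiable on a compact set $B$. We fix $s\in B$ with $f(s)>0$ and estimate $\varphi(s)=g(s)/f(s)$.

For each sample size $n$, the set $B$ is partitioned into finitely many Borel cells of positive $\nu$-measure and of Lebesgue measure $h_n^p$, where $h_n\to0$. Only the cell $I_n$ containing $s$ matters, and we suppose throughout that

$$\operatorname{diam}(I_n)=O(h_n).\tag{1}$$

Let $\overline\xi_n$ and $\overline\eta_n$ be the averages of $n$ independent copies of the pair $(\xi,\eta)$. The histogram is

$$\varphi_n(s)=\frac{\overline\eta_n(I_n)}{\overline\xi_n(I_n)},$$

with value $0$ if $\overline\xi_n(I_n)=0$. Put

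$$N_n=nh_n^p,\qquad r_n=\frac{\mu(I_n)}{\nu(I_n)},\qquad X_n=\frac{\overline\xi_n(I_n)}{\nu(I_n)},\qquad Y_n=\frac{\overline\eta_n(I_n)}{\nu(I_n)}.$$

Thus $\mathrm EX_n=1$, $\mathrm EY_n=r_n$, and $\varphi_n(s)=Y_n/X_n$ when $X_n>0$. By continuity, $\nu(I_n)\sim f(s)h_n^p$ and $r_n\to\varphi(s)$. We write $\|Z\|_k=(\mathrm E|Z|^k)^{1/k}$.

The assumption on second moments comes from [9, 11]. Let $\nu^*$ be the image of $\nu$ under $t\mapsto(t,t)$. For $\zeta,\zeta'\in\{\xi,\eta\}$, the measure $\mathrm E(\zeta\otimes\zeta')$ satisfies condition **(M)** if

- **(M1)** off the diagonal, it has a bounded density with respect to $\nu\otimes\nu$;
- **(M2)** on the diagonal, it has a continuously differentiable density $\gamma_2^{\zeta,\zeta'}$ with respect to $\nu^*$.

In that case $\Gamma^{\zeta,\zeta'}(t)=f(t)\,\gamma_2^{\zeta,\zeta'}(t,t)$ is the density of the diagonal part relative to Lebesgue measure.

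The first lemma collects the moments we need. Part (a) is a pointwise form of a result of [9].

**Lemma 2.1.** *(a) If $\mathrm E(\zeta\otimes\zeta')$ satisfies* **(M)**, *then*

$$\mathrm E[\zeta(I_n)\,\zeta'(I_n)]=h_n^p\,\big(\Gamma^{\zeta,\zeta'}(s)+o(1)\big).\tag{2}$$

*(b) Assume that $\mathrm E(\xi\otimes\xi)$ and $\mathrm E(\eta\otimes\eta)$ satisfy* **(M)**, *that $N_n\to\infty$, and that for some $R>0$ and all $n$*

$$\mathrm E[\xi^4(I_n)]\le R\,\mathrm E[\xi^2(I_n)],\qquad \mathrm E[\eta^4(I_n)]\le R\,\mathrm E[\eta^2(I_n)].\tag{3}$$

*Then*

$$\|X_n-1\|_4+\|Y_n-r_n\|_4=O(N_n^{-1/2}).\tag{4}$$

**Proof:** (a) The left side of (2) is the mass of $I_n\times I_n$. The part off the diagonal is $O(\nu(I_n)^2)=o(h_n^p)$. The part on the diagonal is $\int_{I_n}\Gamma^{\zeta,\zeta'}d\lambda$, and the integrand is continuous at $s$.

(b) Let $\zeta$ be $\xi$ or $\eta$, and $Z=\zeta(I_n)-\mathrm E\zeta(I_n)$. By (2) and (3), both $\mathrm EZ^2\le\mathrm E\zeta^2(I_n)$ and $\mathrm EZ^4\le16\,\mathrm E\zeta^4(I_n)$ are $O(h_n^p)$. For independent copies of $Z$ we therefore have

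$$\mathrm E(Z_1+\dots+Z_n)^4=n\,\mathrm EZ^4+3n(n-1)(\mathrm EZ^2)^2=O(N_n^2).$$

Take fourth roots and divide by $n\nu(I_n)\sim f(s)N_n$. ∎

The second lemma deals with the quotient.

**Lemma 2.2.** *Let $x,y\ge0$ and $0\le r\le M$. Put $w=y-rx$, and let $q=y/x$ if $x>0$ and $q=0$ if $x=0$. Then*

$$|q-r-w|\;\le\;|1-x|\,\Big(|w|+M\,|1-x|+q\,\mathbf 1_{\{q>M\}}\Big).\tag{5}$$

**Proof:** For $x=0$ this reads $|r+w|\le|w|+M$, which is true. For $x>0$ we have $x(q-r)=w$, that is,

$$q-r=w+(1-x)(q-r).\tag{6}$$

So the left side of (5) equals $|1-x|\,|q-r|$, and we must bound $|q-r|$ by the bracket. If $q>M$, then $|q-r|\le q$. If $q\le M$, then $|q-r|\le M$, and (6) improves this to $|q-r|\le|w|+M|1-x|$. ∎

## 3 – The mean square error

For $k=1,\dots,p$ define

$$a_k=\varphi(s)\frac{\partial f}{\partial x_k}(s)-\frac{\partial g}{\partial x_k}(s),\qquad d_{n,k}=\frac1{h_n^p}\int_{I_n}(t_k-s_k)\,\lambda(dt).$$

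The vector $d_n$ goes from $s$ to the barycentre of its cell, so $d_{n,k}=O(h_n)$ by (1). Define also

$$\sigma_n^2=h_n^{-p}\,\mathrm E\big[(\eta(I_n)-r_n\,\xi(I_n))^2\big].$$

**Theorem 3.1.** *In the setting of Section 2, assume that $\mathrm E(\xi\otimes\xi)$ and $\mathrm E(\eta\otimes\eta)$ satisfy* **(M)**, *that (3) holds, and that for some $\alpha>0$*

$$n\,h_n^{2\alpha+p}\to\infty,\tag{7}$$

$$\mathrm E\Big(\varphi_n^4(s)\,\mathbf 1_{\{\varphi_n(s)>h_n^{-\alpha}\}}\Big)\to0.\tag{8}$$

*Then $\sigma_n^2$ is bounded and*

$$\mathrm E\big[(\varphi_n(s)-\varphi(s))^2\big]=\frac1{f^2(s)}\Big(\sum_{k=1}^pd_{n,k}\,a_k\Big)^2+\frac{\sigma_n^2}{n\,h_n^p\,f^2(s)}+o\Big(h_n^2+\frac1{n\,h_n^p}\Big).\tag{9}$$

*If $\mathrm E(\xi\otimes\eta)$ also satisfies* **(M)**, *then $\sigma_n^2$ may be replaced in (9) by its limit*

$$\varphi^2(s)\,\Gamma^{\xi,\xi}(s)-2\,\varphi(s)\,\Gamma^{\xi,\eta}(s)+\Gamma^{\eta,\eta}(s).\tag{10}$$

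**Proof:** Put $b_n=r_n-\varphi(s)$ and $W_n=Y_n-r_nX_n$, and define $\rho_n$ by

$$\varphi_n(s)-\varphi(s)=b_n+W_n+\rho_n.$$

*The term $b_n$.* The function $g-\varphi(s)f$ vanishes at $s$, where its gradient is $-(a_1,\dots,a_p)$. By Taylor's formula and (1),

$$b_n=\frac1{\nu(I_n)}\int_{I_n}\big(g-\varphi(s)f\big)\,d\lambda=-\frac1{f(s)}\sum_{k=1}^pd_{n,k}\,a_k+o(h_n).\tag{11}$$

In particular $b_n=O(h_n)$.

*The term $W_n$.* By (2), $\sigma_n^2\le2h_n^{-p}\big(\mathrm E\eta^2(I_n)+r_n^2\,\mathrm E\xi^2(I_n)\big)=O(1)$. The variable $W_n$ is the average of $n$ independent copies of the centred variable $(\eta(I_n)-r_n\xi(I_n))/\nu(I_n)$, so

$$\mathrm EW_n=0,\qquad \mathrm EW_n^2=\frac{h_n^p\,\sigma_n^2}{n\,\nu(I_n)^2}=\frac{\sigma_n^2}{N_nf^2(s)}+o(N_n^{-1}).\tag{12}$$

*The term $\rho_n$.* By (7), $N_n\to\infty$, so (4) holds. As $W_n=(Y_n-r_n)-r_n(X_n-1)$, it follows that $\|W_n\|_4\to0$. For large $n$ we have $r_n\le h_n^{-\alpha}$. Apply Lemma 2.2 with $(x,y,r,M)=(X_n,Y_n,r_n,h_n^{-\alpha})$, and then the Cauchy–Schwarz inequality:

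$$\|\rho_n\|_2\le\|X_n-1\|_4\,\Big(\|W_n\|_4+M\,\|X_n-1\|_4+\big\|\varphi_n(s)\mathbf 1_{\{\varphi_n(s)>M\}}\big\|_4\Big).\tag{13}$$

The second term in the bracket is $O\big((nh_n^{2\alpha+p})^{-1/2}\big)$, which tends to $0$ by (7). The third tends to $0$ by (8). Hence $\|\rho_n\|_2=o(N_n^{-1/2})$.

Now $\|b_n+W_n\|_2^2=b_n^2+\mathrm EW_n^2=O(h_n^2+N_n^{-1})$, and the mean square error differs from this quantity by at most

$$2\,\|b_n+W_n\|_2\,\|\rho_n\|_2+\|\rho_n\|_2^2=o(h_n^2+N_n^{-1}).$$

Substituting (11) and (12) gives (9). For (10), expand the square in $\sigma_n^2$ and use (2). ∎

Let us compare this with Theorem 3.3 of [11]. There (3) is required for all subsets of $B$, together with its analogue for third moments. Condition (8) is the same. In place of (7) it is assumed that $nh_n^{4\alpha+2\beta+p}\to\infty$ for some $\beta>\alpha$, which implies (7). The remainder in [11] is little-$o$ of a sum of five positive terms, two of which are $h_n^2$ and $1/(nh_n^p)$, so it contains ours. Thus (9) and (10) give that theorem, with the following conventions.

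- **(i)** The bias term is printed as $O(h_n^2)f^{-2}(s)\big(\sum_ka_k\big)^2$. The first term of (9) has literally this form if $\sum_ka_k\ne0$ or if all the $a_k$ vanish, hence always when $p=1$. In the remaining case each $a_k$ must keep its own factor $O(h_n)$, as it does in (9).
- **(ii)** Condition (1) is not listed in [11], but the computation of the bias there relies on it.
- **(iii)** The functions $\gamma_2$ are defined in [11] relative to $\nu^*$, but its proofs integrate them against Lebesgue measure. In the final formula they therefore stand for our $\Gamma$. If **(M)** is imposed relative to $\lambda$ from the start, (2) holds with $\Gamma(t)=\gamma_2(t,t)$ and our proof is unchanged.
- **(iv)** The formula in [11] contains $\gamma_2^{\xi,\eta}$, which is defined there only when $\mathrm E(\xi\otimes\eta)$ satisfies **(M)**. We use this condition only for (10).

The same estimate yields the upper bound of [11, Corollary 3.4].

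**Corollary 3.2.** *In Theorem 3.1, replace (7) and (8) by $nh_n^p\to\infty$ and $\sup_n\mathrm E[\varphi_n^4(s)]<\infty$. Then*

$$\mathrm E\big[(\varphi_n(s)-\varphi(s))^2\big]=O\Big(h_n^2+\frac1{nh_n^p}\Big).$$

**Proof:** Use (13) with the constant $M=\sup_nr_n$. The bracket is bounded, so $\|\rho_n\|_2=O(N_n^{-1/2})$. Relations (11) and (12) are unaffected. ∎

The two orders balance when $h_n=c\,n^{-1/(p+2)}$. Under the hypotheses of either result the error is then $O(n^{-2/(p+2)})$. For this bandwidth (7) allows every $\alpha<1$, whereas the condition of [11] requires $\alpha<1/3$.

We close with examples showing that none of (i)–(iv) can be dropped. They play no part in the proof. In each we take $h_n\asymp n^{-1/(p+2)}$, so that $h_n^2\asymp N_n^{-1}$ and the bandwidth condition of [11] holds with $\alpha=1/8$ and $\beta=1/4$.

In the first three, $p=2$, $B=[0,1]^2$, $\xi$ is the non-random measure $2\lambda$ on $B$, and $\eta=\delta_V$, where $V$ has density $g(t)=1+t_1-t_2$ on $B$. Then $f=2$ and $a_1+a_2=0$. All three moment measures satisfy **(M)**, with $\gamma_2^{\xi,\xi}=\gamma_2^{\xi,\eta}=0$ and $\gamma_2^{\eta,\eta}(t,t)=g(t)/2$. The third and fourth moment conditions hold with $R=4$. By (4), $\varphi_n(s)=Y_n$ converges in $L^4$, which gives (8). The estimator is a multiple of a binomial variable, with

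$$\mathrm E\varphi_n(s)-\varphi(s)=\frac{d_{n,1}-d_{n,2}}2,\qquad \operatorname{Var}\varphi_n(s)\sim\frac{g(s)}{4N_n}.$$

1. Take $s=(1/3,2/3)$ and dyadic squares of side $h_n$. Then $d_{n,1}=-d_{n,2}=\pm h_n/6$, so the squared bias is $h_n^2/36$ although $a_1+a_2=0$. Hence (i) is needed.

2. Take the same $s$ and dyadic rectangles with sides $2^{-j}$ and $2^{-3j}$, where $h_n=2^{-2j}$. The diameters tend to $0$, but the squared bias is equivalent to $h_n/144$, which is not $O(h_n^2+N_n^{-1})$. Hence (ii) is needed.

3. Take $s=(1/2,1/2)$ and squares of side $h_n=1/(2j+1)$. There is no bias, and the error is equivalent to $1/(4N_n)$, in agreement with (10). Using $\gamma_2$ in place of $\Gamma$ would give $1/(8N_n)$. Hence (iii) is needed.

4. Let $p=1$, let $V$ be uniform on $B=[-1,1]$, and put $\xi=\delta_V$, $\eta=\delta_{-V}$ and $s=0$. Divide $B$ into an odd number of equal intervals. Then $\xi(I_n)=\eta(I_n)$ almost surely, so $\varphi_n(0)\le1$ and (9) applies with $\sigma_n^2=0$ and $a_1=0$. The error is therefore $o(N_n^{-1})$. Here $\mathrm E(\xi\otimes\eta)$ violates **(M1)** and has no mass on the diagonal. Setting $\Gamma^{\xi,\eta}=0$ in (10) would wrongly give an error equivalent to $4/N_n$. Hence (iv) is needed.

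## REFERENCES

[1] Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A.M. – Importance sampling: intrinsic dimension and computational cost, *Statist. Sci.,* 32 (2017), 405–431.

[2] Bensaïd, N. and Jacob, P. – Erreur quadratique asymptotique optimale pour les estimateurs à noyau de dérivées de Radon–Nikodym générales, *Ann. Inst. Statist. Univ. Paris,* 42 (1998), 3–14.

[3] Bosq, D. and Cheze, N. – Erreur quadratique asymptotique optimale de l'estimateur non paramétrique de la régression pour des observations discrétisées d'un processus stationnaire à temps continu, *C. R. Acad. Sci. Paris,* 317 (1993), Série I, 891–894.

[4] Collomb, G. – Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé, *C. R. Acad. Sci. Paris,* 285 (1977), Série A, 289–292.

[5] David, I.P. and Sukhatme, B.V. – On the bias and mean square error of the ratio estimator, *J. Amer. Statist. Assoc.,* 69 (1974), 464–466.

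[6] Doukhan, P. and Lang, G. – Evaluation for moments of a ratio with application to regression estimation, *Bernoulli,* 15 (2009), 1259–1286.

[7] Jacob, P. and Niéré, L. – Contribution à l'estimation des lois de Palm d'une mesure aléatoire, *Pub. Inst. Stat. Univ. Paris,* 35 (1990), 39–49.

[8] Jacob, P. and Oliveira, P.E. – A general approach to non parametric histogram estimation, *Statistics,* 27 (1995), 73–92.

[9] Jacob, P. and Oliveira, P.E. – *Using non embedded partitions in histogram estimation,* Preprint 97–25, Dep. Matemática, Univ. Coimbra, 1997.

[10] Jeunen, O. and Gupta, S. – *Additive control variates dominate self-normalisation in off-policy evaluation,* Preprint, arXiv:2602.14914, 2026.

[11] Oliveira, P.E. – Mean square error for histograms when estimating Radon–Nikodym derivatives, *Portugaliae Math.,* 57 (2000), Fasc. 1.
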